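# The Size of the Matched Sample in Kernel Matching for Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel matching re-weights the controls in an observational study to minimize the worst-case bias over a reproducing kernel Hilbert space. We ask how many controls it actually uses. For the Gaussian and exponential kernels we find the exact order of this number, in every dimension and for covariates spread over any convex body. The answer depends on the shape of the body. Out of $n$ subjects, kernel matching uses order $\sqrt n$ controls on a polytope and order $(n/\log n)^{d/(d+1)}$ on a smooth body of dimension $d\ge2$. With normal covariates it uses at most order $(\log n)^{2d}$. Consequently its estimation error is of order $n^{-1/4}$ on a cube and decays at best logarithmically with normal covariates, even under correct specification and randomized treatment. In the synthetic study with which the method was introduced, it converges more slowly than nearest-neighbor matching.

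## 1 Introduction

Matching makes a control sample comparable to a treated sample by discarding some controls and re-weighting the rest. The bias of the resulting estimator depends on how well the samples are balanced. Its variance depends on how many controls are left.

Kallus [12] showed that many matching methods minimize the dual norm of the bias over a function space, and proposed taking that space to be a reproducing kernel Hilbert space (RKHS). With probability weights, this *kernel matching* is a convex quadratic program. Its Gaussian and exponential versions did best overall in the experiments of [12]. The consistency theorem there concerns the bias, and the remaining error is said to vanish provided the norm of the weights does. The objective does not involve that norm, however, and the size of the matched sample is left to the optimizer.

Later theory controls the weights by changing the problem. The generalized matching of [13] adds a variance penalty, which its consistency theorem keeps bounded away from zero. The root-$n$ results of [10, 23] are also for penalized weights, and kernel mean matching [11] caps the weights. In numerical integration, recent work shows that random nodes support positive rules with small error [9, 20]. These results bound the imbalance that some weights attain. They do not describe the minimizer.

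In this paper, we determine the order of the number of controls the minimizer uses, of its variance, and of its imbalance. All three are governed by the largest hole in the control sample, measured in a metric that magnifies the boundary of the covariate space. A single hole near a corner makes the method discard almost all controls everywhere else. To our knowledge, no rate for the size of this matched sample was known, even in one dimension.

The closest phenomenon is the self-regularization of the nonparametric maximum likelihood estimator of a Gaussian mixture, found by Polyanskiy and Wu [21] and recently extended to all dimensions [8]. From [21] we take the idea of bounding a support by counting zeros of an analytic optimality certificate. It is also used in [16] for Gaussian-kernel quantization on the line. In those problems the atoms move freely. Here they are confined to random points, the certificate is superpolynomially small, and a sharp count requires finding its size. For that we use polynomial inequalities of Dai and Prymak [4]. The supplement contains all proofs.

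**Set Up.** We observe $n$ iid subjects with covariates $X_i\in\mathbb R^d$, treatment $T_i\in\{0,1\}$, and outcome $Y_i=Y_i(T_i)$. Let $\mathcal T_t=\{i:T_i=t\}$ and $n_t=|\mathcal T_t|$, and let $\nu_t$ be the empirical covariate distribution of group $t$. Weights $W$ range over the probability simplex on $\mathcal T_0$, and $\mu_W=\sum_{i\in\mathcal T_0}W_i\delta_{X_i}$. The estimand and estimator are

$$\mathrm{SATT}=\frac1{n_1}\sum_{i\in\mathcal T_1}(Y_i(1)-Y_i(0)),\qquad \hat\tau_W=\frac1{n_1}\sum_{i\in\mathcal T_1}Y_i-\sum_{i\in\mathcal T_0}W_iY_i .$$

We fix $a>0$ and $b\ge0$ and use the kernel

$$\mathcal K(x,x')=\omega(x)\,\omega(x')\,e^{a x^Tx'},\qquad \omega(x)=e^{-b|x|^2}.$$

This is the exponential kernel when $b=0$ and the Gaussian kernel when $a=2b$. Its RKHS is $(\mathcal F,\|\cdot\|)$. The imbalance of $W$ is

$$\mathfrak E(W)=\sup_{\|f\|\le1}\{\nu_1(f)-\mu_W(f)\}.$$

Kernel matching uses the minimizer $W^*$, which is almost surely unique. We write $\mathfrak E_{\min}=\mathfrak E(W^*)$.

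**Assumption 1.** $\mathbb E[Y_i(0)\mid X_i,T_i]=f_0(X_i)$. The variance $\mathrm{Var}(Y_i(0)\mid X_i,T_i)$ is bounded above and away from zero. For some $\eta>0$, $\eta\le\mathbb P(T_i=1\mid X_i)\le1-\eta$.

**Assumption 2.** $X_i$ takes values in a compact convex set $\mathcal X$ with nonempty interior, on which it has a density bounded above and away from zero.

The dimension, kernel and population stay fixed as $n\to\infty$. We write $A_n\asymp_P B_n$ when $A_n/B_n$ and $B_n/A_n$ are both bounded in probability. $\Pi_k$ denotes the polynomials of total degree at most $k$.

## 2 The Size of the Matched Sample

**Size and Error.** Let $N(W)$ be the number of controls with positive weight. Then

$$\|W\|_\infty^{-1}\le\|W\|_2^{-2}\le N(W),\tag{1}$$

where the middle term is the usual effective sample size. Let $F_W=\nu_1(f_0)-\mu_W(f_0)$ be the bias, and let $R^2(W)=\mathbb E[(\hat\tau_W-\mathrm{SATT})^2\mid X,T]$. The error is $F_W$ plus a weighted sum of conditionally independent, centered residuals [12, Thm. 1]. Hence, for weights depending only on $(X,T)$, Assumption 1 gives

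$$R^2(W)\asymp_P F_W^2+\|W\|_2^2 .\tag{2}$$

**The Largest Hole.** For a unit vector $u$, let $t_u(x)=\max_{y\in\mathcal X}u^T(y-x)$ be the distance from $x$ to the supporting hyperplane with outer normal $u$. The Dubiner metric [5, 4] on $\mathcal X$ is

$$\rho(x,y)=\max_{|u|=1}\left|\sqrt{t_u(x)}-\sqrt{t_u(y)}\right|.$$

A $\rho$-ball of radius $r$ has Euclidean width of order $r$ deep inside $\mathcal X$, but only $r^2$ at a vertex of a polytope.

**Definition 1.** The *hole radius* is $r_n=\max_{x\in\mathcal X}\min_{i\in\mathcal T_0}\rho(x,X_i)$. The *matchable degree* $k_n$ is the largest $k$ for which some $W$ has $\mu_W(p)=\nu_1(p)$ for all $p\in\Pi_k$.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$N(W^*)\asymp_P\|W^*\|_2^{-2}\asymp_P\|W^*\|_\infty^{-1}\asymp_P r_n^{-d}.\tag{3}$$

*Moreover, $k_n\asymp_P r_n^{-1}$ and $\log(1/\mathfrak E_{\min})\asymp_P r_n^{-1}\log n$.*

Informally, these kernels charge about $k^{-k/2}$ for an error in a moment of degree $k$, so the optimizer balances moments roughly in order of degree. At degree about $1/r_n$, a polynomial can single out treated subjects who have no control nearby, and nonnegative weights can go no further. The optimum then lies on a face of the simplex whose dimension is comparable to the number of moments balanced so far.

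### 2.1 The Shape of the Covariate Space

The hole radius can be computed from the geometry of $\mathcal X$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $\mathcal X$ is a polytope, then $r_n^{-d}\asymp_P\sqrt n$.*

*(b) If $d\ge2$, then with probability tending to one,*
$$c\,(n/\log n)^{1/2}\le r_n^{-d}\le C\,(n/\log n)^{d/(d+1)}$$
*for some positive constants $c,C$.*

*(c) If $d\ge2$ and $\mathcal X$ is a union of Euclidean balls of a common radius, as is any convex body with $C^2$ boundary, then $r_n^{-d}\asymp_P(n/\log n)^{d/(d+1)}$.*

Thus the fraction of controls that is used vanishes polynomially on every convex body. On a polytope the exponent does not depend on the dimension.

### 2.2 Rate of Convergence

Call $f_0$ *$\alpha$-smooth* if it extends to a cube containing $\mathcal X$ so that its derivatives of order $\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$. In particular, 1-smooth means Lipschitz.

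**Theorem 3.** *Suppose Assumptions 1 and 2 hold. For every $f_0$, $r_n^{d/2}=O_P(R(W^*))$. If $f_0$ is $\alpha$-smooth, then $F_{W^*}=O_P(r_n^\alpha)$. So for $\alpha\ge d/2$,*

$$R(W^*)\asymp_P r_n^{d/2}.$$

*If $\alpha>d/2$ and the residuals $Y_i(0)-f_0(X_i)$ have bounded conditional third absolute moments, then $(\hat\tau_{W^*}-\mathrm{SATT})/R(W^*)$ is asymptotically standard normal.*

The root-$n$ rate is therefore never attained under our assumptions. This is so even if $f_0=0$ and treatment is assigned by a fair coin, when the unadjusted difference in means attains it.

**Normal Covariates.** Without a boundary, the most extreme subjects take over the role of the corners, and the loss is much larger.

**Theorem 4.** *Suppose Assumption 1 holds and $X_i\sim\mathcal N(0,I_d)$. Then $N(W^*)=O_P((\log n)^{2d})$. Hence $(\log n)^{-d}=O_P(R(W^*))$ for every $f_0$.*

Unlike Theorem 1, this bound is one-sided, and we do not claim that its exponent is sharp.

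### 2.3 Small Penalties

The same proofs show how our results fit with the penalized theory. Let $W^\lambda$ minimize $\mathfrak E^2(W)+\lambda\|W\|_2^2$, as in [13].

**Corollary 5.** *Suppose Assumptions 1 and 2 hold, let $\lambda_n\in(0,1]$, and put $\xi_n=r_n\log(1/\lambda_n)/\log n$. If $\xi_n\to\infty$ in probability, then (3) holds for $W^{\lambda_n}$. If $\xi_n\to0$ in probability, then $\|W^{\lambda_n}\|_2^2\asymp_P1/n$, and $R(W^{\lambda_n})\asymp_Pn^{-1/2}$ whenever $f_0\in\mathcal F$.*

So the collapse of the matched sample buys only a superpolynomially small gain in balance, and a penalty of size $n^{-100}$ eventually prevents it.

## 3 The Fictitious Study Revisited

The synthetic study of [12] draws $X_i$ uniformly from $[-1,1]^2$, treats with probability $0.8/(1+\sqrt2|X_i|)$, and adds normal noise to one of four Lipschitz functions $f_0$. Assumptions 1 and 2 hold, and $\alpha=1=d/2$. For all four functions, and for both the Gaussian and the exponential kernel, Theorems 1–3 give

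$$N(W^*)\asymp_P n^{1/2},\qquad \log(1/\mathfrak E_{\min})\asymp_P n^{1/4}\log n,\qquad R(W^*)\asymp_P n^{-1/4}.$$

Nearest-neighbor matching with replacement has error $O_P(n^{-1/2})$ in this design [1]. It therefore eventually outperforms both kernel estimators by an unbounded factor.

This does not contradict the experiments of [12], which use $n\le300$ and deliberately small noise. Our statements are asymptotic and concern the exact minimizer. A solver that stops at a fixed tolerance may return very different weights. Indeed, Lemma 8 below gives weights of size $O(1/n)$ with superpolynomially small imbalance. For large $n$, then, knowing that the program was solved to a fixed tolerance does not determine even the order of the estimator's variance.

## 4 Conclusion

We found the exact order of the number of controls used by kernel matching with the Gaussian and exponential kernels, and with it the method's rate of convergence. The rate is slower than root-$n$ on every convex body and is set by the sparsest part of the control sample. A penalty or a cap on the weights thus changes the rate, and not only the constant. The corresponding question for integer-constrained matching with replacement remains open, as does the sharp exponent for normal covariates.

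# Supplementary Material

**Preliminaries**

Constants $c,C>0$ depend only on the population and the kernel, unless a subscript says otherwise, and $n$ is large. Except in the proof of Theorem 4, we condition on a treatment vector with $n_0,n_1\ge\eta n/2$, which occurs with probability tending to one. The two groups are then independent iid samples. Under Assumption 2 their densities are bounded above and below on $\mathcal X$. For functions, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are taken over $\mathcal X$.

*The kernel.* $\mathcal F$ consists of the functions $f=\omega\sum_\gamma c_\gamma x^\gamma$ with $\|f\|^2=\sum_\gamma c_\gamma^2\,\gamma!\,a^{-|\gamma|}<\infty$ [18, 22]. By Cauchy–Schwarz, each $f$ is entire and

$$|f(z)|\le\|f\|e^{C|z|^2},\qquad z\in\mathbb C^d.\tag{4}$$

By Cauchy's estimate at radius $\sqrt k$, for large $k$ the degree-$k$ Taylor polynomial approximates $f$ on $\mathcal X$ within $\|f\|(C/k)^{k/2}$. Hence

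$$\mu_W=\nu_1\text{ on }\Pi_k\quad\Longrightarrow\quad\mathfrak E(W)\le2(C/k)^{k/2}.\tag{5}$$

Since $\mathcal X$ contains a cube, the coefficients of $p\in\Pi_k$ are at most $C^k\|p\|_\infty$. So for $k\ge1$,

$$\|\omega p\|\le(Ck)^{k/2}\|p\|_\infty .\tag{6}$$

*The metric.* Let $B(x,r)$ be the open $\rho$-ball in $\mathcal X$ and $V(x,r)$ its volume. The balls are convex, being intersections of $\mathcal X$ with slabs. From the definition, $c|x-y|\le\rho(x,y)\le|x-y|^{1/2}$, and $\rho(x,x+t(y-x))\le\sqrt t\,\rho(x,y)$ for $t\in[0,1]$. In particular $B(x,r)\supseteq x+cr^2(\mathcal X-x)$ for $r\le1$, and, as in [4, Thm. 2.3],

$$V(x,tr)\le t^{2d}V(x,r)\quad(t\ge1),\qquad cr^{2d}\le V(x,r)\le Cr^d\quad(r\le1).\tag{7}$$

For small $r$, connectedness gives a point $y$ with $\rho(x,y)=r/2$. The ball $B(y,r/4)$ lies in $B(x,r)\setminus B(x,r/4)$ and has volume at least $8^{-2d}V(x,r)$. Thus

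$$V(x,r/4)\le(1-8^{-2d})V(x,r).\tag{8}$$

For real $k>0$ put $\psi_k(x,y)=(1+k\rho(x,y))^{-2d-1}$. The triangle inequality, and (7) summed over dyadic shells, give

$$\psi_k(x,y)\psi_k(y,z)\le\psi_k(x,z),\qquad\int_{\mathcal X}\psi_k(x,y)\,dy\le CV(x,1/k).\tag{9}$$

We use two results of Dai and Prymak [4, Thms. 2.1 and 2.2, with (3.4) for affine changes of coordinates]. First, for $p\in\Pi_k$ and $x,y\in\mathcal X$,

$$|p(x)-p(y)|\le Ck\rho(x,y)\|p\|_\infty.\tag{10}$$

Second, for each $x\in\mathcal X$ and integer $k\ge1$ there is $Q_{x,k}\in\Pi_k$ with $Q_{x,k}(x)=1$ and

$$0\le Q_{x,k}(y)\le Ce^{-c\sqrt{k\rho(x,y)}}\le C'\psi_k(x,y),\qquad y\in\mathcal X.\tag{11}$$

*Crude bounds on the hole radius.* A maximal $r$-separated set has at most $Cr^{-2d}$ points. If the $r$-ball around each of them contains a control, then $r_n\le2r$. A union bound gives

$$\inf_xV(x,r)\ge cr^\beta\text{ for small }r\quad\Longrightarrow\quad\mathbb P\big(r_n\le C(\log n/n)^{1/\beta}\big)\to1.\tag{12}$$

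Also, $n_0$ balls of radius $2r_n$ cover $\mathcal X$. By (7), with probability tending to one,

$$c(n/\log n)^{1/(2d)}\le r_n^{-1}\le Cn^{1/d}.\tag{13}$$

**Proofs**

Lemmas 6–8 show that moments can be matched up to degree $c/r_n$. Lemma 9 finds an obstruction at degree $C/r_n$. Lemmas 10 and 11 turn a lower bound on imbalance into an upper bound on $N$.

**Lemma 6.** *Let $\delta\le1$, and let $\{U_j\}$ be a finite measurable partition of $\mathcal X$ into sets of $\rho$-diameter at most $\delta/k$. Then every $p\in\Pi_k$ satisfies*

$$O(p):=\sum_j\mathrm{vol}(U_j)\Big(\sup_{U_j}p-\inf_{U_j}p\Big)\le C\delta\|p\|_1 .$$

*Proof.* We use a Peetre-type maximal function, as in [3]: $p^*(x)=\max_y|p(y)|\psi_k(x,y)$. Let $Q=Q_{x,k}$, so that $\|pQ\|_\infty\le Cp^*(x)$. If $\rho(x,y)\le1/k$, then $|p(y)|\le Cp^*(x)$, and (10) gives

$$|p(x)-p(y)|\le|(pQ)(x)-(pQ)(y)|+|p(y)|\,|Q(y)-Q(x)|\le C_1k\rho(x,y)\,p^*(x),$$

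where we may take $C_1\ge1$. Hence $O(p)\le2C_1\delta\int p^*$.

The same inequality shows that $|p(y)|\le m(y)+p^*(y)/2$, where $m(y)$ is the average of $|p|$ over $B(y,1/(2C_1k))$. Multiply by $\psi_k(x,y)$, use $\psi_k(x,y)p^*(y)\le p^*(x)$, and maximize over $y$. With (7) this gives

$$p^*(x)\le2\sup_y\psi_k(x,y)m(y)\le C\int|p(z)|\frac{\psi_k(x,z)}{V(z,1/k)}\,dz .$$

Integrating in $x$ and using (9) yields $\int p^*\le C\|p\|_1$. □

**Lemma 7.** *For each $\epsilon\in(0,1/2)$ there are a nonrandom $r$ and a nonrandom partition $\{U_j\}$ into sets of $\rho$-diameter at most $2r$ such that, with probability at least $1-2\epsilon$,*

$$r_n/2\le r\le C_\epsilon r_n,\qquad c\,\mathrm{vol}(U_j)\le\nu_t(U_j)\le C\,\mathrm{vol}(U_j)\quad\text{for all }j\text{ and }t=0,1.\tag{14}$$

*Proof.* Choose $\bar r$ with $\mathbb P(r_n<\bar r)\le\epsilon\le\mathbb P(r_n\le\bar r)$. By (13), $\bar r\to0$. Fix an integer $J$ and put $r=8J\bar r$. Let $U_j$ be the Voronoi cells of a maximal $r$-separated set $\{z_j\}$, so that $B(z_j,r/2)\subseteq U_j\subseteq B(z_j,r)$.

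Each $U_j$ contains $J$ disjoint balls of radius $2\bar r$, centered at distances $0,4\bar r,\dots,4(J-1)\bar r$ from $z_j$. Let $\pi_{jl}\le1/2$ be their probabilities under the control distribution. The probability that ball $(j,l)$ contains no control is $e_{jl}=(1-\pi_{jl})^{n_0}\ge e^{-2n\pi_{jl}}$.

When $r_n\le\bar r$, all these balls are occupied. Occupancy counts of disjoint sets are negatively associated [6], so $\epsilon\le\prod_{j,l}(1-e_{jl})$. Therefore $\sum_{j,l}e_{jl}\le\log(1/\epsilon)$. By the AM–GM inequality,

$$\sum_je^{-Cn\,\mathrm{vol}(U_j)/J}\le\sum_j\Big(\prod_le_{jl}\Big)^{1/J}\le\frac{\log(1/\epsilon)}J .$$

By Chernoff's bound, the probability that either group's count in $U_j$ differs from its mean by more than a factor of two is at most $4e^{-cn\,\mathrm{vol}(U_j)}$. For $J$ large in terms of $\epsilon$, these probabilities sum to at most $\epsilon$. When no cell fails, every cell contains a control, so $r_n\le2r$. Finally, $r\le8Jr_n$ with probability at least $1-\epsilon$. □

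**Lemma 8.** *On the events (13) and (14), there is an integer $k$ with $c_\epsilon/r_n\le k\le C/r_n$ such that the following hold.*

*(a) Some $W^\circ$ has $\mu_{W^\circ}=\nu_1$ on $\Pi_k$, $\|W^\circ\|_\infty\le C/n$, and $\mathfrak E(W^\circ)\le e^{-c_2k\log n}$, where $c_2>0$ is a constant.*

*(b) Every $W$ with $\mathfrak E(W)\le2e^{-c_2k\log n}$ has $\|W\|_\infty\le Ck^{-d}$. If $f_0$ is $\alpha$-smooth, it also has $|F_W|\le Ck^{-\alpha}$.*

*Proof.* (a) We use the duality method of [17]. Take $k=\lfloor\delta/(2r)\rfloor$ for a small constant $\delta$, and let $p\in\Pi_k$. By (14), $\|p\|_1\le C\nu_1(|p|)+O(p)$. Lemma 6 then gives $O(p)\le C\delta\,\nu_1(|p|)$. Using (14) again, for small $\delta$,

$$\nu_1(p_+)\le C\nu_0(p_+)+C\,O(p)\le C\nu_0(p_+)+\tfrac12\nu_1(|p|).$$

Since $p=2p_+-|p|$, we obtain $\nu_1(p)\le2C\nu_0(p_+)$. The right side is the support function of the compact convex set of functionals $p\mapsto\sum_iW_ip(X_i)$ with $0\le W_i\le2C/n_0$. So $\nu_1$, as a functional on $\Pi_k$, belongs to that set. Taking $p=1$ shows that the weights sum to one. The imbalance bound follows from (5), because $k\ge n^{1/(3d)}$ by (13).

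(b) Let $m=\lfloor c_3k\rfloor$ for a small constant $c_3$. Since $k\le Cn$, (6) gives

$$|\mu_W(\omega p)-\nu_1(\omega p)|\le e^{-k}\|p\|_\infty,\qquad p\in\Pi_m.\tag{15}$$

As in the classical Markov–Stieltjes inequality, apply this to the nonnegative polynomial $Q=Q_{X_i,m}$. The function $\psi_m(X_i,\cdot)$ varies by a bounded factor on each $U_j$. So (14), (9) and (7) give

$$cW_i\le\mu_W(\omega Q)\le C\nu_1(\psi_m(X_i,\cdot))+Ce^{-k}\le CV(X_i,1/m)+Ce^{-k}\le Ck^{-d}.$$

For the bias, Jackson's theorem gives $p\in\Pi_m$ with $\|f_0/\omega-p\|_\infty\le Cm^{-\alpha}$. Then (15) gives $|F_W|\le Cm^{-\alpha}+Ce^{-k}$. □

**Lemma 9.** *For each $\epsilon>0$, with probability at least $1-\epsilon$ there is a polynomial $q$ of degree at most $C_\epsilon/r_n$ such that $\|q\|_\infty\le C$, $q\le0$ at every control, and $\nu_1(\omega q)\ge c/n$. On this event and (13),*

$$\log(1/\mathfrak E_{\min})\le C_\epsilon r_n^{-1}\log n.$$

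*Proof.* Suppose $B(x,M/k)$ contains no control, and let $Q=Q_{x,k}$. By (11), $0\le Q\le\theta_M:=C'M^{-2d-1}$ at every control. So $q=Q(Q-\theta_M)$ is nonpositive at the controls, and

$$\nu_1(\omega q)\ge c\,\nu_1(Q^2)-\theta_M\nu_1(Q).\tag{16}$$

By (10) there is a constant $c_0\le1$ such that $Q\ge1/2$ on $B(x,c_0/k)$.

Fix a large $A$. By (7) there are a nonrandom radius $s\to0$ and a point $z$ such that

$$V(y,s)\ge A/n\ \text{ for all }y,\qquad V(z,s)\le CA/n.$$

Let $M$ be large in terms of $A$, and put $k=\lceil M/r_n\rceil$.

*Case 1: $c_0/k\ge s$.* Condition on the controls, which determine the case, and let $x$ attain the maximum defining $r_n$. Then $B(x,M/k)$ contains no control, and $V(x,c_0/k)\ge A/n$. By Chernoff's bound and (7), $\nu_1(Q^2)\ge cV(x,1/k)$ except with probability $e^{-cA}$. By (9), (11) and Markov's inequality, $\nu_1(Q)\le AV(x,1/k)$ except with probability $C/A$. Choose $M$ so that $A\theta_M$ is small. Then (16) is at least $cV(x,1/k)\ge c/n$.

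*Case 2: $c_0/k<s$.* Here $1/s\le C_A/r_n$. It suffices to construct $q$ of degree at most $C_A/s$, and we do so without conditioning on the case.

Except with probability $e^{-cA}$, some treated subject lies in $B(z,s)$. Let $x$ be the covariate of the first such subject. Then $V(x,s)\le V(z,2s)\le CA/n$. By (8), there is $\delta=\delta(A)\le1$ with $V(x,\delta s)\le1/(An)$. The controls are independent of $x$, so $B(x,\delta s)$ contains none of them except with probability $C/A$.

Take $Q=Q_{x,k'}$ with $k'=\lceil M'/(\delta s)\rceil$ and $M'\ge1$. By (9) and (11), $Q\le C\psi_{1/s}(z,\cdot)$, and this envelope is nonrandom and does not depend on $M'$. By Markov's inequality, $\nu_1(Q)\le A^2/n$ except with probability $C/A$. Also $\nu_1(Q^2)\ge1/n$, since $Q(x)=1$. Choose $M'$ so that $A^2\theta_{M'}$ is small. Then (16), with $M'$ in place of $M$, is at least $c/n$.

For large $A$, the failure probabilities of the two cases sum to at most $\epsilon$. Finally, every $W$ has $\mu_W(\omega q)\le0$, so $\mathfrak E_{\min}\ge c/(n\|\omega q\|)$. Now apply (6) and (13). □

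The next two lemmas need only a bounded control density, and not Assumption 2. For $D\ge1$, $2eD\le S\le n$ and $1\le L\le n^2$, write

$$\ell=\log\frac S{2D},\qquad\Lambda=(d+11)\,\frac{L\log n}{\ell}.$$

**Lemma 10.** *With probability tending to one, the following holds simultaneously for all such $D,S,L$, all $x_0\in\mathbb R^d$, and all entire $G$ that are real on $\mathbb R^d$. If $|G|\le1$ on the complex ball $|z-x_0|\le S$ and $|G(x_0)|\ge e^{-L}$, then at most $C(1+\Lambda/\ell)^d$ controls satisfy both $|X_i-x_0|\le D$ and $|G(X_i)|\le e^{-\Lambda}$.*

*Proof. Step 1: the sublevel set is small.* This is a simple analytic Remez inequality; see [2, 19] for sharp ones. Fix a real unit vector $u$ and let $\varphi(z)=G(x_0+zu)$. Let $\zeta_1,\dots,\zeta_m$ be its zeros in $|z|<2D$, with multiplicity, and write

$$\varphi(z)=h(z)\prod_{j=1}^m\frac{S(z-\zeta_j)}{S^2-\bar\zeta_jz}.$$

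By the maximum principle, $|h|\le1$ on $|z|\le S$. Evaluating at zero gives $m\le L/\ell$ and $|h(0)|\ge e^{-L}$. The function $-\log|h|$ is nonnegative and harmonic on $|z|<2D$, so Harnack's inequality gives $|h|\ge e^{-3L}$ on $|z|\le D$.

Let $\delta=n^{-d-4}$. If $t\in[0,D]$ is at distance at least $\delta$ from every $\zeta_j$, then

$$|\varphi(t)|\ge e^{-3L}\big(\delta/(2S)\big)^{L/\ell}>3e^{-\Lambda},$$

where we used $1\le\ell\le\log n$. The remaining $t$ have measure at most $2n^2\delta$. In polar coordinates, the set $\{x\in\mathbb R^d:|x-x_0|\le D,\ |G(x)|\le3e^{-\Lambda}\}$ therefore has volume at most $CD^{d-1}n^2\delta\le Cn^{-3}$.

*Step 2: reduction to polynomials.* Let $P$ be the Taylor polynomial of $G$ at $x_0$ of degree $K=2+\lceil\Lambda/\ell\rceil$. Cauchy's estimate on complex lines gives $|G-P|\le\sum_{j>K}(D/S)^j\le e^{-\Lambda}$ on $|x-x_0|\le D$. So the controls to be counted lie in

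$$E=\{x:|x-x_0|\le D,\ |P(x)|\le2e^{-\Lambda}\}.$$

By Step 1, $E$ has control probability at most $1/(2n_0^2)$. It is also an intersection of three sets of the form $\{p\ge0\}$ with $p\in\Pi_K$. Let $\mathcal C_K$ be the nonrandom class of all sets with these two properties, and let $\kappa=\dim\Pi_K\le CK^d$.

*Step 3: counting.* We use an enlarged ghost sample, as in [14]. Draw $n_0^2-n_0$ further independent controls. If some member of $\mathcal C_K$ contains at least $8\kappa$ original controls, then with probability at least $1/2$ it contains no new one.

The sets $\{p\ge0\}$ have VC dimension at most $\kappa$ [7]. By Sauer's lemma, $\mathcal C_K$ cuts out at most $(n_0^2+1)^{3\kappa}$ subsets of the pooled sample. Given the unordered pooled sample, a fixed subset of size at least $8\kappa$ consists entirely of original controls with probability at most $n_0^{-8\kappa}$. So the probability that some member of $\mathcal C_K$ contains at least $8\kappa$ controls is at most

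$$2(n_0^2+1)^{3\kappa}n_0^{-8\kappa}\le2n_0^{-\kappa}.$$

Since $\kappa>K$, the sum of these bounds over $K\ge2$ tends to zero. □

**Lemma 11.** *There is a constant $C_0$ for which the following holds on the event of Lemma 10. Suppose $|X_i|\le D/2$ for all $i$ and $L\ge C_0S^2+\log_+(1/\mathfrak E_{\min})$. Then $N(W^\lambda)\le C(1+\Lambda/\ell)^d$ for every $0\le\lambda\le e^{-2\Lambda}$, where $W^0=W^*$.*

*Proof.* Write $W=W^\lambda$, $\mathfrak E=\mathfrak E(W)$ and $g=\int\mathcal K(x,\cdot)\,d(\mu_W-\nu_1)(x)$. Then $\|g\|=\mathfrak E$ and $\mu_W(g)-\nu_1(g)=\mathfrak E^2$. So some treated covariate $x_0$ has $|g(x_0)-\mu_W(g)|\ge\mathfrak E^2$.

The first-order conditions say that $g(X_i)+\lambda W_i$ takes the same value for all $i$ with $W_i>0$. Averaging with weights $W$ identifies that value as $\mu_W(g)+\lambda\|W\|_2^2$. Thus $|g(X_i)-\mu_W(g)|\le\lambda$ whenever $W_i>0$. Put

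$$G=e^{-C_0S^2}\,\frac{g-\mu_W(g)}{\mathfrak E}.$$

By (4), $|G|\le1$ on $|z-x_0|\le S$ if $C_0$ is large enough. Next, $|G(x_0)|\ge e^{-C_0S^2}\mathfrak E_{\min}\ge e^{-L}$. Finally, every control with positive weight has $|X_i-x_0|\le D$ and $|G(X_i)|\le\lambda e^{L}\le e^{-\Lambda}$, because $\Lambda\ge L$. Lemma 10 applies. □

*Proof of Theorem 1.* Work on the intersection of (13) and the events of Lemmas 7, 9 and 10, which has probability at least $1-3\epsilon-o(1)$. Lemmas 8(a) and 9 give the order of $\log(1/\mathfrak E_{\min})$.

Lemma 8(b) applies to $W^*$ and gives $\|W^*\|_\infty^{-1}\ge c_\epsilon r_n^{-d}$. For the other direction, apply Lemma 11 with $D$ constant and $S=n^{1/(5d)}$. Then $\ell\ge c\log n$, and $S^2\le1/r_n$ by (13). By Lemma 9 we may take $L=C_\epsilon r_n^{-1}\log n$, which is at most $n^2$. Hence

$$\Lambda\le C_\epsilon r_n^{-1}\log n,\qquad N(W^*)\le C_\epsilon r_n^{-d}.\tag{17}$$

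Together with (1), this proves (3).

Lemma 8(a) also gives $k_n\ge c_\epsilon/r_n$. Lemma 9 with $b=0$ gives, with probability at least $1-\epsilon$, a polynomial of degree at most $C_\epsilon/r_n$ that no $W$ balances. So $k_n\asymp_P1/r_n$. □

*Proof of Theorem 2.* (a) Let $v$ be a vertex, and choose $u$ so that $v$ alone maximizes $u^Ty$ on $\mathcal X$. Then $t_u(y)\ge c|y-v|$, so $V(v,r)\le Cr^{2d}$. Hence $\mathbb P(r_n<r)\le Cnr^{2d}$.

For the other direction, let $\Delta(x)$ be the Euclidean distance from $x$ to the nearest vertex. We claim that for small $r$,

$$V(x,r)\ge cr^{2d}\big(1+\sqrt{\Delta(x)}/r\big).\tag{18}$$

By (7) we may assume $\Delta(x)\ge r^2$. Write $x=\sum_jw_jv_j$ as a convex combination of the vertices with $w_1\ge w_2\ge\cdots$. Then $\Delta(x)\le|x-v_1|\le Cw_2$. Put $e=v_1-v_2$. For every $u$,

$$t_u(x)\ge w_2\big(t_u(v_1)+t_u(v_2)\big)\ge w_2|u^Te|.$$

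So for $0\le t\le w_2$, the point $x+te$ lies in $\mathcal X$ and $\rho(x,x+te)\le t\sqrt{|e|/w_2}$. The convex set $B(x,r)$ thus contains a segment of length $cr\sqrt{\Delta(x)}$, as well as a Euclidean ball of radius $cr^2$. This proves (18).

Take a maximal $r$-separated set. Its points with $\Delta<m^2r^2$ lie within $\rho$-distance $mr$ of a vertex, so by (7) there are at most $Cm^{2d}$ of them. By (18) and a union bound,

$$\mathbb P(r_n>2r)\le C\sum_{m\ge1}m^{2d}e^{-cm\,nr^{2d}},$$

which tends to zero as $nr^{2d}\to\infty$. Hence $r_n\asymp_Pn^{-1/(2d)}$.

(b) The lower bound follows from (13). For the upper bound, use $\rho(x,y)\ge c|x-y|$ to choose at least $cr^{1-d}$ boundary points whose $r$-balls are disjoint. If $u$ is an outer normal at the center of such a ball, then $t_u<r^2$ on the ball. So all these balls lie within Euclidean distance $r^2$ of the boundary, in a region of volume at most $Cr^2$. At least half of them therefore have volume at most $Cr^{d+1}$.

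Set $r^{d+1}=\gamma\log n/n$. Each of these smaller balls is free of controls with probability at least $n^{-C\gamma}$. By negative association, all of them are occupied with probability at most $\exp(-cr^{1-d}n^{-C\gamma})$. Since $d\ge2$, this tends to zero for a small constant $\gamma$. Hence $\mathbb P(r_n\ge r)\to1$.

(c) By (b) and (12), it suffices to show $V(x,r)\ge cr^{d+1}$. Enlarging a body adds a nonnegative constant to each $t_u$ and so can only decrease $\rho$. After scaling, it is therefore enough to treat the unit ball. There, $2t_u(x)=|(u,0)-\hat x|^2$ with $\hat x=(x,\sqrt{1-|x|^2})$, so $\rho(x,y)\le|\hat x-\hat y|$. The part of the upper hemisphere within distance $r$ of $\hat x$ has a subset of area at least $cr^d$ at height at least $cr$. The Jacobian of the projection to $\mathbb R^d$ equals the height, which gives the bound. □

*Proof of Theorem 3.* The lower bound follows from (2) and (3). The bias bound is Lemma 8(b), and with (2) it gives the order of $R(W^*)$. If $\alpha>d/2$, then $F_{W^*}=o_P(R(W^*))$. Given $(X,T)$, the rest of the error is a sum of independent centered terms. Its Lyapunov ratio is at most $C\max(\|W^*\|_\infty,1/n_1)/\|W^*\|_2=O_P(r_n^{d/2})$. The Berry–Esseen theorem, applied conditionally, completes the proof. □

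*Proof of Theorem 4.* We first show that $\log_+(1/\mathfrak E_{\min})=O_P(\log n)$. Order the subjects by first coordinate, $Z_1>Z_2>\cdots>Z_n$. Let $J$ be the rank of the highest treated subject and $x^*$ its covariate. Put

$$s=\sqrt{2\log n},\qquad y(x)=e^{s(x_1-Z_J)},\qquad y_j=e^{s(Z_j-Z_J)}.$$

For each $\epsilon$ there is $A$ such that, with probability at least $1-\epsilon$:

1. $J\le A$, $0\le Z_J\le s$, and the other coordinates of $x^*$ have norm at most $A$;
2. $1/A\le s(Z_j-Z_{j+1})\le A$ for all $j\le J$;
3. $\sum_jy_j^2\le A$.

To see this, note that $\mathbb P(J>j\mid X)\le(1-\eta)^j$, and that the other coordinates are independent of the ranking. Let $\phi$ be the standard normal density, and let $\beta_n>0$ solve $n\phi(\beta_n)=\beta_n$, so that $\beta_n\le s$ and $\beta_n\sim s$. Any fixed number of the leading values $s(Z_j-\beta_n)$ converge jointly to the leading points of a Poisson process with intensity $e^{-t}dt$ [15]. With $\mathbb P(Z_1>s)\to0$, this gives items 1 and 2. Item 3 follows from the same tightness and Markov's inequality, since for each fixed $M\ge0$,

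$$\mathbb E\sum_je^{2s(Z_j-\beta_n)}\mathbb I[Z_j\le\beta_n+M/s]\le\beta_n\int_{-\infty}^{M/s}e^{(2s-\beta_n)w}\,dw\le e^{2M}.$$

On this event, for an integer $m\ge2b+2$, define

$$P(y)=(y-y_{J+1})\prod_{j<J}(y-y_j)^2,\qquad f(x)=\omega(x)\,y(x)^mP(y(x)).$$

The degree and coefficients of $P$ are bounded by $C_A$, and $P(1)\ge c_A$. The function $f$ is nonpositive at every subject other than $x^*$. For the subject of rank $j>J$, the inequality $Z_J^2-Z_j^2\le2s(Z_J-Z_j)$ shows that its value of $\omega$ is at most $C_A\,\omega(x^*)\,y_j^{-2b}$. Hence

$$n_1\nu_1(f)\ge\omega(x^*)\Big(c_A-C_A\sum_{j>J}y_j^{m-2b}\Big)\ge\omega(x^*)\big(c_A-C_AAe^{-(m-2b-2)/A}\big).$$

For $m$ large in terms of $A$, this gives $\nu_1(f)\ge n^{-C_A}$, while $\mu_W(f)\le0$ for every $W$.

The function $\omega(x)e^{\tau x_1}$ has norm $e^{\tau^2/(2a)}$. Our $f$ is a combination of boundedly many such functions, with $0\le\tau\le C_As$ and bounded coefficients. So $\|f\|\le n^{C_A}$, and $\mathfrak E_{\min}\ge n^{-2C_A}$, as claimed.

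With probability tending to one, $|X_i|\le D/2$ for all $i$, where $D=C\sqrt{\log n}$. The control density is bounded, so the event of Lemma 10 also has probability tending to one. Apply Lemma 11 with $S=2eD$, so that $\ell=1$, and with $L=C_A\log n$. Then $\Lambda\le C_A(\log n)^2$ and $N(W^*)\le C_A(\log n)^{2d}$. The bound on $R(W^*)$ follows from (1) and (2). □

*Proof of Corollary 5.* Work on the event used for Theorem 1, and write $\lambda=\lambda_n$. Comparing $W^\lambda$ with the weights $W^\circ$ of Lemma 8(a) gives

$$\mathfrak E^2(W^\lambda)+\lambda\|W^\lambda\|_2^2\le e^{-2c_2k\log n}+C\lambda/n .$$

If $\xi_n\to\infty$, then with probability tending to one the first term on the right dominates, and $\lambda\le e^{-2\Lambda}$ by (17). Lemmas 8(b) and 11 then apply to $W^\lambda$ and give (3).

If $\xi_n\to0$, then with probability tending to one the second term dominates. So $\|W^\lambda\|_2^2\le C/n$ and $\mathfrak E^2(W^\lambda)\le C/n$. Since $\|W^\lambda\|_2^2\ge1/n$ and $|F_{W^\lambda}|\le\|f_0\|\,\mathfrak E(W^\lambda)$, the claim follows from (2). □
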